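\documentclass[aps,prl,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A Second Law for Deep-Layered Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, at infinite width, the entropy of the Boolean function computed by a random layered machine never decreases with depth. This holds for fully connected sign networks without biases, as conjectured by Mozeika, Li and Saad, and for circuits of odd gates whose initial distribution is invariant under negation. For a balanced gate, the one-layer inequality is equivalent to the recently proved Courtade--Kumar inequality for that gate. Our main result determines how much entropy a layer produces. For every nonlinear odd gate and every negation-invariant distribution, the gain equals an explicit distance from the set of equilibria, up to factors that depend only on the gate. This is a polynomial Freiman--Ruzsa theorem for nonlinear gates. Two layers of a sign network obey the same lower bound. As a consequence, when such a circuit is fed with $n$ variables, their negations and the constants, its entropy follows a logistic law after $O(\log n)$ layers, with constants independent of $n$.
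\end{abstract}

\maketitle

A neural network or Boolean circuit with random connections defines a probability distribution over the functions it can compute. In learning, this distribution acts as a prior, and its concentration on simple functions has been proposed as a reason for generalization~\cite{VallePerez,DePalma}. In circuit complexity it appears as the growth process of Savick\'y, which converges to the uniform distribution for suitable gates and initial conditions~\cite{Savicky,Brodsky}. In both settings one would like to know how the number of typical functions changes when a layer is added.

Much of the theory of random networks follows the overlaps between pairs of inputs~\cite{Poole,Das,Jonasson}. Mozeika, Li and Saad~\cite{MLS} instead followed the joint distribution of the outputs on all inputs. They compared its evolution to that of a gas, in which the molecules are Boolean functions and the gates are collisions. For small numbers of variables they found numerically that its entropy increases with depth in sign networks and majority circuits, and they conjectured that it always does for sign networks.

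The comparison raises the two basic questions of kinetic theory. Is there an $H$ theorem? If so, does the entropy production control the distance from equilibrium, as Cercignani proposed for the Boltzmann equation~\cite{Villani}? Results of both kinds are known for discrete models with reversible collisions~\cite{RSW,CaputoSinclair}. A gate, however, is irreversible: it turns several functions into one and discards information. There is also a separate equilibrium for every way of tying inputs together. For parity gates the second question is the subject of Marton's polynomial Freiman--Ruzsa conjecture, proved in~\cite{GGMT}. For nonlinear gates, the theory of approximate polymorphisms~\cite{Chase} concerns the probability that an identity holds, and we know of no earlier dimension-free bound in terms of entropy.

In this Letter we answer both questions for sign networks, and for odd gates acting on negation-invariant distributions. The main result is a two-sided estimate of the entropy produced by any nonlinear odd gate, with constants that do not depend on the number of inputs. Complete proofs are given in the Supplemental Material.

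\textit{Framework.}\textendash\textendash
Let $\Gamma$ be a finite set of $M$ input patterns. For Boolean functions of $n$ variables, $\Gamma=\{-1,1\}^n$ and $M=2^n$. The function computed at a random node of a given layer is a random vector $X\in\{-1,1\}^\Gamma$. We write $X_S$ for its restriction to $S\subseteq\Gamma$ and $H$ for Shannon entropy in bits. We call $X$ \emph{symmetric} if $-X$ has the same law as $X$.

At infinite width, the law of $X$ determines the law of the function $TX$ computed one layer later. Reference~\cite{MLS} obtains the same update rules for layer-dependent and recurrent architectures, and we take these rules as our definitions.

(i) The \emph{dense layer} describes a fully connected network with Gaussian weights, sign activation and no biases:
\begin{equation}
(TX)_\gamma=\sgn G_\gamma,\qquad G\sim\mathcal N(0,q),\qquad q_{\gamma\gamma'}=\E X_\gamma X_{\gamma'} .
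\end{equation}

(ii) A \emph{sparse layer} is specified by a probability distribution on gates $\alpha:\{-1,1\}^k\to\{-1,1\}$. Drawing one gate and, independently, $k$ independent copies $X^1,\dots,X^k$ of $X$, we set
\begin{equation}
(TX)_\gamma=\alpha(X^1_\gamma,\dots,X^k_\gamma).
\end{equation}
For a fixed gate we write $T_\alpha$.

A gate is \emph{balanced} if its mean on uniform inputs is zero, and \emph{odd} if $\alpha(-x)=-\alpha(x)$. It is \emph{linear} if it is plus or minus a product of some of its inputs, and a \emph{dictator} if it is $\pm x_j$. A sparse layer is balanced, or odd, if all its gates are. It is nonlinear if some nonlinear gate has positive probability. Odd layers are balanced and preserve symmetry. Majority circuits of odd fan-in $k\ge3$ are odd and nonlinear, and so are bias-free sign networks with Gaussian weights and fan-in $k\ge3$.

\textit{Monotonicity of the entropy.}\textendash\textendash
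Let $h(t)$ be the entropy of a sign with mean $t$. Extend a gate multilinearly to $[-1,1]^k$ and put
\begin{equation}
h_\alpha(\rho)=\E\,h\big(\alpha(\rho\sigma_1,\dots,\rho\sigma_k)\big),
\end{equation}
where the $\sigma_j$ are independent uniform signs. This is the entropy of the output of the gate given noisy copies of its inputs. For balanced gates, the inequality $h_\alpha\ge h$ is the conjecture of Courtade and Kumar~\cite{CK}, which was proved in 2026~\cite{Chen,KyTran,Mahdavifar}.

\begin{theorem}\label{thm:H}
(a) Suppose that $T$ is the dense layer and $X$ is arbitrary, or that $T$ is a balanced sparse layer and $X$ is symmetric. Then $Y=TX$ satisfies
\begin{equation}\label{eq:H}
H(Y_A\mid Y_B)\ \ge\ H(X_A\mid X_B)
\end{equation}
for all disjoint $A,B\subseteq\Gamma$. In particular, $H(TX)\ge H(X)$.

(b) For a given balanced gate $\alpha$, the inequality $H(T_\alpha X)\ge H(X)$ for all $\Gamma$ and all symmetric $X$ is equivalent to $h_\alpha\ge h$ on $[0,1]$.
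\end{theorem}

Entropy is therefore nondecreasing in depth for sign networks with any initial condition, which proves the conjecture of~\cite{MLS} for these networks. The same holds for odd circuits with a symmetric initial condition. Equation~(\ref{eq:H}) also has a meaning for learning. Suppose a random machine labels a training set $B$ and a test set $A$. Then the logarithmic loss of the Bayes-optimal student cannot decrease when the machine is made deeper, whatever the choice of $A$ and $B$.

The proof reveals one input at a time and conditions on the functions entering the gate. This is the device that Gilmer introduced for the OR gate in his work on union-closed sets~\cite{Gilmer}. For a general gate we then use the Courtade--Kumar theorem, and part (b) shows that this cannot be avoided. Our results for the dense layer and for the three-input majority gate do not depend on that theorem.

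\textit{Entropy production.}\textendash\textendash
A \emph{frame} consists of a partition $\cB$ of $\Gamma$ into blocks and a vector $a\in\{-1,1\}^\Gamma$. Its \emph{cube} is the set of the $2^{|\cB|}$ functions $x$ for which $a_\gamma x_\gamma$ is constant on each block. The uniform distribution on a cube is fixed by the dense layer and by every odd sparse layer. We call these distributions \emph{equilibria}.

Given a frame, let $F$ be the list of the products $X_\gamma X_{\gamma'}$ over pairs in the same block. Call a block \emph{broken} if $a_\gamma X_\gamma$ is not constant on it. Define the nonnegative quantities
\begin{equation}\label{eq:edb}
e=H(F),\qquad d=|\cB|-H(X\mid F),\qquad b=\E\,\#\{\text{broken blocks}\},
\end{equation}
and let
\begin{equation}
D(X)=\min_{\text{frames}}\,(e+d+b).
\end{equation}
Here $e$ is the entropy inside the blocks and $d$ is the entropy missing from their overall signs. The sum $e+d$ is twice the entropic Ruzsa distance from $X$ to the equilibrium of the frame. The distance $D(X)$ vanishes exactly at the equilibria.

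\begin{theorem}\label{thm:main}
(a) For every nonlinear odd sparse layer $T$ there are constants $c,C>0$ such that, for every $\Gamma$ and every symmetric $X$,
\begin{equation}\label{eq:main}
c\,D(X)\ \le\ H(TX)-H(X)\ \le\ C\,D(X).
\end{equation}
(b) For the dense layer there is an absolute constant $c>0$ such that $H(T^2X)-H(X)\ge c\,D(X)$ for every $\Gamma$ and every symmetric $X$.
\end{theorem}

No smallness is assumed. A layer that produces $\Delta$ bits acts on a distribution within $O(\Delta)$ of an equilibrium, however large $\Delta$, $H(X)$ and $M$ are. Nonlinearity is needed in (a), since parity gates of odd fan-in fix the uniform distribution on every linear code that is closed under negation.

Such codes also show why Theorem~\ref{thm:main} requires more than a stable form of Theorem~\ref{thm:H}. In a linear code, each coordinate is either determined by the preceding ones or independent of them, and the proof of Theorem~\ref{thm:H} then detects no entropy production at all. We proceed instead in the Boolean ring $\F^\Gamma$. Small entropy production implies that a sample of $X$, after a fixed translation, cuts $\Gamma$ into two nearly independent parts. From this we deduce that $X$ is nearly closed under addition, so that the theorem of~\cite{GGMT} places it near a linear code. The cutting property makes this code nearly closed under multiplication. The comparison of slice rank with analytic rank~\cite{AKZ,CM,Lampert} and Kneser's theorem for codes~\cite{MZ} then place the code near a subring, and the subrings correspond to partitions of $\Gamma$.

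Applied to uniform distributions, the theorem describes the sets of functions that grow little under a gate.

\begin{corollary}\label{cor:sets}
For every nonlinear odd gate $\alpha$ there is a constant $C$ with the following property. Let $A=-A$ be a nonempty subset of $\{-1,1\}^\Gamma$, and suppose that the functions $\alpha(x^1,\dots,x^k)$ with $x^j\in A$ number at most $K|A|$. Then some cube $Q$ satisfies $|Q|\le K^C|A|$ and $|A\cap Q|\ge K^{-C}|A|$.
\end{corollary}

\textit{Entropy at large depth.}\textendash\textendash
Take $\Gamma=\{-1,1\}^n$ and the initial condition of~\cite{Savicky,MLS}, in which $X$ is uniform on the $2n+2$ functions $\pm s_1,\dots,\pm s_n,\pm1$. A dense network behaves in the same way, from its first layer on, if only $s_1,\dots,s_n,1$ are used. Let $x_L=2^{-n}H(T^LX)$ be the normalized entropy at depth $L$.

\begin{corollary}\label{cor:logistic}
For every nonlinear odd sparse layer there are $c,C>0$ such that, for all $n\ge1$ and all $L\ge C\log(n+1)$,
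\begin{equation}\label{eq:logistic}
c\,x_L(1-x_L)\ \le\ x_{L+1}-x_L\ \le\ C\,x_L(1-x_L).
\end{equation}
For the dense layer, the lower bound holds with $x_{L+2}$ in place of $x_{L+1}$ and with absolute constants.
\end{corollary}

In this range the odds $x_L/(1-x_L)$ grow by a factor of at least $1+c$ per layer, or per two layers in the dense case. The normalized entropy thus rises from $\varepsilon$ to $1-\varepsilon$ within $O(\log(1/\varepsilon))$ layers, independently of $n$. The entropy itself is within $\varepsilon$ bits of its maximum $2^n$ at depth $O(n+\log(1/\varepsilon))$. The known convergence to the uniform distribution~\cite{Savicky,Brodsky,MLS} is recovered, for these machines, as the end point of a growth law.

In summary, infinitely wide sign networks, and odd circuits with symmetric initial conditions, obey a second law. For nonlinear odd gates we have determined the entropy produced by a layer up to constant factors, uniformly in the number of inputs. Balanced gates that are not odd can destroy the symmetry of the distribution, so Theorem~\ref{thm:H} covers only their first layer. We have not treated finite width, or the decreasing entropies observed in~\cite{MLS} for ReLU networks and AND circuits. It would also be interesting to find how the constants in Eq.~(\ref{eq:main}) depend on the gate.

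\clearpage
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bf Supplemental Material}
\end{center}

\section{Notation and Quoted Results}\label{sec:notation}

Logarithms are to base two, and $\mathrm I(\cdot\,;\cdot)$ is mutual information. We fix an order on $\Gamma$ and write $X_{<\gamma}$ for the coordinates preceding $\gamma$. The Fourier coefficients of a gate are denoted by $\hat\alpha(S)$. In $\F^\Gamma$, products of vectors are taken coordinatewise and $\one$ is the all-one vector. For subspaces $V$ and $V'$, the span of the products of their elements is $VV'$.

Besides the basic entropy inequalities, we use the following results.

\begin{enumerate}
\item[(R1)] \emph{Courtade--Kumar inequality}~\cite{Chen,KyTran,Mahdavifar}. Every balanced gate satisfies $h_\alpha(\rho)\ge h(\rho)$ for $\rho\in[0,1]$. For $0<\rho<1$, equality holds only for dictators~\cite{KyTranStab}.

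\item[(R2)] \emph{Mrs.\ Gerber's lemma}~\cite{WynerZiv}. For fixed $r\in[-1,1]$, the quantity $h(rt)$ is a convex function of $h(t)$, where $t\in[0,1]$.

\item[(R3)] \emph{Entropic polynomial Freiman--Ruzsa theorem} (Theorem 1.8 of~\cite{GGMT}). Let $X$ and $X'$ be independent and identically distributed in $\F^\Gamma$. Then there is a subspace $V$ with
\begin{equation}\label{eq:delta}
\delta(V):=\dim V+2H(X\bmod V)-H(X)\ \le\ 11\,[H(X+X')-H(X)].
\end{equation}
The quantity $\delta(V)$ is twice the Ruzsa distance from $X$ to the uniform distribution on $V$.

\item[(R4)] \emph{Slice rank and analytic rank}~\cite{AKZ,CM,Lampert}. Let $\tau$ be a trilinear form on a product of three finite-dimensional spaces over $\F$. Put $\operatorname{ark}\tau=-\log\Pr[\tau(p,v,\cdot)\equiv0]$, with $p$ and $v$ independent and uniform. Then $\tau$ vanishes on a product of three subspaces whose codimensions sum to at most $C\operatorname{ark}\tau$, for an absolute constant $C$. Theorem 1.2 of~\cite{Lampert} gives the bound $5\operatorname{ark}\tau+4\log(\operatorname{ark}\tau+1)+29$. The form stated here follows because a nonzero $\tau$ has $\operatorname{ark}\tau\ge\log(4/3)$.

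\item[(R5)] \emph{Kneser's theorem for codes} (Theorem 3.3 of~\cite{MZ}). For a nonzero subspace $V\subseteq\F^\Gamma$, the subring $\cA=\{x:xV^2\subseteq V^2\}$ has $\dim\cA\ge2\dim V-\dim V^2$.

\item[(R6)] \emph{Shearer's inequality}~\cite{Shearer}. If the law of $X$ is invariant under a transitive group of permutations of $\Gamma$, then $H(X_S)\ge(|S|/M)H(X)$ for every $S\subseteq\Gamma$.
\end{enumerate}

\section{Monotonicity in Fully Connected Sign Networks}\label{sec:dense}

For $u\in[0,1]$ define
\begin{equation}
\beta(u)=1-h(\sqrt u)=\sum_{j\ge1}\frac{u^j}{2j(2j-1)\ln2},\qquad
\theta(u)=\frac2\pi\arcsin u=\frac2\pi\sum_{i\ge0}\binom{2i}{i}\frac{u^{2i+1}}{4^i(2i+1)} .
\end{equation}
Each series has nonnegative coefficients that sum to one. Both functions are therefore increasing, convex and at most $u$.

\begin{lemma}\label{lem:scalar}
There is an absolute constant $c>0$ such that $\beta(u)-\theta(u)\ge cu$ for $u\le1/2$, and $\beta(u)-\theta(u)\ge c\,(1-\beta(u))$ for $u\ge1/2$.
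\end{lemma}

\begin{proof}
Let $\bar\beta_t$ and $\bar\theta_t$ be the sums of the coefficients of degree greater than $t$. For $u<1$ we have $1-\beta(u)=(1-u)\sum_{t\ge0}\bar\beta_tu^t$, and likewise for $\theta$, with $\bar\beta_0=\bar\theta_0=1$. For $t\ge1$,
\[
\bar\beta_t\le\sum_{j>t}\frac1{4j(j-1)\ln2}=\frac1{4t\ln2}<\frac{0.361}{t}.
\]
On the other hand, $\bar\theta_1=\bar\theta_2=1-2/\pi>0.363$. For $t\in\{2i-1,2i\}$ with $i\ge2$, the bound $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ gives
\[
t\,\bar\theta_t\ge(2i-1)\sum_{j\ge i}\frac1{3\pi j^{3/2}}\ge\frac{2(2i-1)}{3\pi\sqrt i}>0.363 .
\]
Hence $\bar\theta_t\ge1.005\,\bar\beta_t$ for all $t\ge1$. It follows that $\beta(u)-\theta(u)\ge0.005\,r(u)$, where
\[
r(u)=(1-u)\sum_{t\ge1}\bar\beta_tu^t=u-\beta(u).
\]
Since $\bar\beta_1>1/4$, we have $r(u)\ge u(1-u)/4$. For $u\le1/2$ this gives $r(u)\ge u/8$. For $u\ge1/2$ it gives $1-\beta(u)=1-u+r(u)\le9r(u)$. The case $u=1$ is trivial.
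\end{proof}

\begin{lemma}\label{lem:regression}
Let $X$ be any random sign vector, let $Y=TX$ for the dense layer, and let $\gamma\notin B$. Let $u$ be the squared $L^2$ norm of the projection of $X_\gamma$ on the linear span of the coordinates of $X_B$. Then
\[
H(X_\gamma\mid X_B)\le1-\beta(u),\qquad H(Y_\gamma\mid Y_B)\ge1-\theta(u).
\]
\end{lemma}

\begin{proof}
The conditional mean $m=\E[X_\gamma\mid X_B]$ satisfies $\E m^2\ge u$. By convexity and monotonicity, $H(X_\gamma\mid X_B)=1-\E\beta(m^2)\le1-\beta(u)$.

The Gaussian vector $G$ has the same second moments as $X$, so $\E[G_\gamma\mid G_B]$ has variance $u$. Two copies of $G_\gamma$ that are conditionally independent given $G_B$ are jointly Gaussian with correlation $u$, and their signs have correlation $\theta(u)$. Thus $m'=\E[Y_\gamma\mid G_B]$ satisfies $\E m'^2=\theta(u)$. Using $h(t)\ge1-t^2$, we obtain
\[
H(Y_\gamma\mid Y_B)\ge H(Y_\gamma\mid G_B)=\E h(m')\ge1-\theta(u).\qedhere
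\]
\end{proof}

Since $\theta\le\beta$, this proves Eq.~(\ref{eq:H}) for $A=\{\gamma\}$. The chain rule extends it to every $A$, which proves Theorem~\ref{thm:H}(a) for the dense layer.

\section{Monotonicity in Sparsely Connected Circuits}\label{sec:sparse}

\subsection{Reduction to a Binary Symmetric Channel}

The next lemma uses the extremal property of the binary symmetric channel that is familiar from information combining~\cite{SSZ}.

\begin{lemma}\label{lem:hybrid}
Let $X$ be symmetric, let $Y=T_\alpha X$ for any gate $\alpha$, and let $\gamma\notin B$. Choose $\rho\in[0,1]$ so that $h(\rho)=H(X_\gamma\mid X_B)$. Then $H(Y_\gamma\mid Y_B)\ge h_\alpha(\rho)$.
\end{lemma}

\begin{proof}
The variables $m_j=\E[X^j_\gamma\mid X^j_B]$ are independent, have symmetric laws, and satisfy $\E h(m_j)=h(\rho)$. Conditioning on more variables gives
\begin{equation}\label{eq:cond}
H(Y_\gamma\mid Y_B)\ge H(Y_\gamma\mid X^1_B,\dots,X^k_B)=\E\,h\big(\alpha(m_1,\dots,m_k)\big).
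\end{equation}
With all its other arguments fixed, $\alpha$ has the form $p+p'm_j$, where $|p|+|p'|\le1$. We claim that
\[
g(t)=\tfrac12\,[h(p+p't)+h(p-p't)]
\]
is a convex function of $h(t)$ for $t\in[0,1]$.

To see this, let $\sigma$ be a uniform sign. Given $\sigma$, let $V$ and $Z$ be independent signs with means $p+p'\sigma$ and $t\sigma$. Then $\E[V\mid Z]=p+p'tZ$, and so
\[
g(t)=H(V\mid Z)=H(V)-1+H(Z\mid V)=H(V)-1+\E\,h\big(t\,\E[\sigma\mid V]\big).
\]
The claim now follows from (R2).

By symmetry and Jensen's inequality, $\E h(p+p'm_j)=\E g(|m_j|)\ge g(\rho)$. Replacing $m_j$ by $\rho\sigma_j$ therefore does not increase the right side of Eq.~(\ref{eq:cond}). We make this replacement for $j=1,\dots,k$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H} for sparse layers]
If $h_\alpha\ge h$, then Lemma~\ref{lem:hybrid} and the chain rule give Eq.~(\ref{eq:H}) for $T_\alpha$. By (R1) this applies to every balanced gate. For a random gate we use $H(Y_A\mid Y_B)\ge H(Y_A\mid Y_B,\alpha)$. This proves (a) and one direction of (b).

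For the other direction, take $X_\gamma=\sigma\xi_\gamma$, where $\sigma$ is a uniform sign and the $\xi_\gamma$ are independent signs with mean $\rho$. This vector is symmetric, and $H(X)\ge H(X\mid\sigma)=Mh(\rho)$. Given the signs $\sigma_1,\dots,\sigma_k$ of the $k$ copies, the coordinates of $T_\alpha X$ are independent with mean $\alpha(\rho\sigma_1,\dots,\rho\sigma_k)$. Hence $H(T_\alpha X)\le k+Mh_\alpha(\rho)$. If $H(T_\alpha X)\ge H(X)$ for every $M$, then $h_\alpha(\rho)\ge h(\rho)$.
\end{proof}

\subsection{The Majority Gate}

For the three-input majority gate, the strict form of (R1) has a short proof along the Hellinger route of~\cite{ABCJN}. The function $\psi(z)=h(\sqrt{1-z^2})$ is increasing and convex on $[0,1]$, because $\psi'(1/\cosh y)=y/(\ln2\,\sinh y)$ decreases with $y$.

The gate is $\alpha(x)=(x_1+x_2+x_3-x_1x_2x_3)/2$. Thus $|\alpha(\rho\sigma)|$ equals $(3\rho-\rho^3)/2$ with probability $1/4$ and $(\rho+\rho^3)/2$ with probability $3/4$. Writing $u=\rho^2$, we find
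\begin{align*}
\E\sqrt{1-\alpha(\rho\sigma)^2}
&=\frac{\sqrt{1-u}}8\Big[\sqrt{(1-u)(4-u)}+3\sqrt{4+3u+u^2}\Big]\\
&\ge\frac{\sqrt{1-u}}8\Big[2(1-u)+3\Big(2+\frac{3u}4\Big)\Big]=\sqrt{1-u}\,\Big(1+\frac u{32}\Big).
\end{align*}
Jensen's inequality gives $h_\alpha(\rho)>\psi(\sqrt{1-u})=h(\rho)$ for $0<\rho<1$.

\subsection{A Uniform Gap}

\begin{lemma}\label{lem:gap}
For every balanced gate $\alpha$ other than a dictator, there is $c_\alpha>0$ such that
\[
h_\alpha(\rho)-h(\rho)\ge c_\alpha\min\{h(\rho),1-h(\rho)\}\qquad(0\le\rho\le1).
\]
\end{lemma}

\begin{proof}
By (R1), the ratio of the left side to the minimum is positive and continuous on $(0,1)$. It remains to check that its limits at the end points are positive. Since $\alpha$ is balanced and is not a dictator, it has some Fourier weight above degree one and none at degree zero.

As $\rho\to0$, the series for $\beta$ gives
\[
\frac{1-h_\alpha(\rho)}{1-h(\rho)}\to\sum_j\hat\alpha(\{j\})^2<1 .
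\]
As $\varepsilon=(1-\rho)/2\to0$, we have $h(\alpha(\rho\sigma))=s(\sigma)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, where $s(\sigma)$ is the number of inputs whose flip changes $\alpha(\sigma)$. Therefore
\[
\frac{h_\alpha(\rho)}{h(\rho)}\to\E s(\sigma)=\sum_S|S|\,\hat\alpha(S)^2>1 .\qedhere
\]
\end{proof}

\section{Entropy Production in Sparsely Connected Circuits}\label{sec:production}

We now prove Theorem~\ref{thm:main}(a). In this section signs are written as elements of $\F$, and a vector in $\F^\Gamma$ is identified with its support. Symmetry means that $X+\one$ has the law of $X$, and linear gates become affine functions. For an odd gate and a fixed $a\in\F^\Gamma$,
\begin{equation}\label{eq:gauge}
\alpha(X^1+a,\dots,X^k+a)=\alpha(X^1,\dots,X^k)+a .
\end{equation}
Translating $X$ by $a$ therefore preserves symmetry, $D(X)$, and the entropies of all restrictions of $X$ and $TX$.

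Given a partition $\cB$, choose a representative in each block. Write $X=U+F$, where $U$ is constant on blocks and $F$ vanishes at the representatives. This $F$ carries the same information as the list $F$ in Eq.~(\ref{eq:edb}). Thus
\begin{equation}\label{eq:HX}
H(U\mid F)=|\cB|-d,\qquad H(X)=|\cB|-d+e .
\end{equation}

\subsection{The Upper Bound}

Fix an optimal frame, and translate so that $a=0$. Condition on $F^1,\dots,F^k$. On a block where all the $F^j$ vanish, $TX$ is constant and carries at most one bit. On any other block, $(TX)_\gamma$ depends on $\gamma$ only through $(F^1_\gamma,\dots,F^k_\gamma)$, so the block carries at most $2^k$ bits. The expected number of blocks of the second kind is at most $kb$. Hence
\[
H(TX)\le ke+|\cB|+k2^kb ,
\]
and Eq.~(\ref{eq:HX}) gives $H(TX)-H(X)\le k2^kD(X)$.

\subsection{A Nearly Independent Set of Inputs}

We turn to the lower bound. By concavity, $H(TX)-H(X)$ is at least the average of $H(T_\alpha X)-H(X)$ over the gates. Each term is nonnegative by Theorem~\ref{thm:H}, so it suffices to treat one nonlinear odd gate $\alpha$. Put
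\[
Y=\alpha(X^1,\dots,X^k),\qquad\Delta=H(Y)-H(X).
\]
We write $O(\Delta)$ for a quantity that is at most $C\Delta$, with $C$ depending only on $\alpha$.

Since $\alpha$ is not affine, one of its mixed second differences is nonzero somewhere. After relabeling its inputs, there is a point $z_0\in\F^{k-2}$ such that
\begin{equation}\label{eq:and}
\alpha(x_1,x_2,z_0)=(x_1+c_1)(x_2+c_2)+c_3
\end{equation}
for some constants $c_i\in\F$. In particular, the function $\partial\alpha=\alpha(0,\cdot)+\alpha(1,\cdot)$ on $\F^{k-1}$ is not constant.

Let $t_\gamma=H(X_\gamma\mid X_{<\gamma})$. Lemmas~\ref{lem:hybrid} and~\ref{lem:gap}, with the chain rule, give
\[
\sum_\gamma\min\{t_\gamma,1-t_\gamma\}\le K:=\Delta/c_\alpha .
\]
Define $I=\{\gamma:t_\gamma>1/2\}$. Then $H(X_I)\ge\sum_{\gamma\in I}t_\gamma$ and $H(X)=\sum_\gamma t_\gamma$. Moreover, $H(Y_I)\ge H(X_I)$ by Theorem~\ref{thm:H}. Consequently
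\begin{equation}\label{eq:I}
H(X_I)\ge|I|-K,\qquad H(X)\le|I|+K,\qquad H(Y\mid Y_I)\le2K+\Delta .
\end{equation}

\subsection{Samples Cut the Inputs into Nearly Independent Parts}

For $S\subseteq\Gamma$ define
\[
\kappa(S)=H(X_S)-|S\cap I|+K,\qquad\lambda(S)=H(X_S)+H(X_{S^c})-H(X).
\]
These are deterministic functions of $S$, fixed by the law of $X$. Both are submodular and nonnegative. For $\kappa$, nonnegativity follows from $H(X_{S\cap I})\ge H(X_I)-|I\setminus S|$ and Eq.~(\ref{eq:I}). The value of either function on a union or intersection is therefore at most the sum of its values on the sets involved. In addition, $\lambda(S)=\lambda(S^c)$, and Eq.~(\ref{eq:I}) gives
\begin{equation}\label{eq:lk}
\lambda(S)\le\kappa(S)+\kappa(S^c).
\end{equation}

\begin{lemma}\label{lem:cut}
There is a fixed $a\in\F^\Gamma$ with $\E\,\lambda(X+a)=O(\Delta)$.
\end{lemma}

\begin{proof}
For $E\subseteq\F^{k-1}$, let $\Gamma[E]=\{\gamma:(X^2_\gamma,\dots,X^k_\gamma)\in E\}$. Take $E=\{\partial\alpha=1\}$. Given $X^2,\dots,X^k$, the vector $Y$ is a translate of $X^1$ on $\Gamma[E]$ and is fixed elsewhere. Hence
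\begin{align*}
\E\,\kappa(\Gamma[E])&=H(Y\mid X^2,\dots,X^k)-\E\,|\Gamma[E]\cap I|+K\\
&\le H(Y\mid Y_I)+K=O(\Delta),
\end{align*}
where we used $H(Y_I\mid X^2,\dots,X^k)\le\E\,|\Gamma[E]\cap I|$. Each copy of $X$ is symmetric, so $\Gamma[E+t]$ has the same law as $\Gamma[E]$ for every $t\in\F^{k-1}$. The same bound thus holds for all translates of $E$.

The set $E$ is neither empty nor all of $\F^{k-1}$. Its stabilizer $N=\{t:E+t=E\}$ is therefore a proper subspace. Since $N=\bigcap_{t\in E}(E+t)$, every coset of $N$ is an intersection of translates of $E$.

Choose a nonzero linear form $\ell$ that vanishes on $N$. Each of its two level sets is a union of at most $2^{k-1}$ cosets, and each coset is an intersection of at most $2^{k-1}$ translates. Subadditivity of $\kappa$ and Eq.~(\ref{eq:lk}) give
\[
\E\,\lambda\big(\ell(X^2,\dots,X^k)\big)=O(\Delta).
\]
The argument of $\lambda$ is the sum of a nonempty collection of the copies $X^j$. Fix all but one of them at values that minimize the conditional expectation, and let $a$ be the sum of these values.
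\end{proof}

We replace $X$ by $X+a$. By Eq.~(\ref{eq:gauge}), this changes neither $\Delta$, nor the function $\lambda$, nor Eq.~(\ref{eq:I}). From now on,
\begin{equation}\label{eq:cut}
\E\,\lambda(X)=O(\Delta).
\end{equation}

\subsection{Approximate Closure under Products and Sums}

\begin{lemma}\label{lem:product}
Every vector $J=(X^1+c\one)(X^2+c'\one)$ with $c,c'\in\F$ satisfies $H(J\mid J_I)=O(\Delta)$.
\end{lemma}

\begin{proof}
By symmetry the four vectors have the same law, so we may take $(c,c')=(c_1,c_2)$ from Eq.~(\ref{eq:and}). Let $R=(X^3,\dots,X^k)$, and for $z\in\F^{k-2}$ let $\Gamma_z=\{\gamma:R_\gamma=z\}$. Each $\Gamma_z$ is an intersection of $k-2$ sets of the form $X^j$ or $X^j+\one$. By Eq.~(\ref{eq:cut}), $\E\lambda(\Gamma_z)=O(\Delta)$.

On $S=\Gamma_{z_0}$ the vectors $Y$ and $J$ differ by the constant $c_3$. Therefore
\begin{align*}
H(J_S\mid J_{S\cap I},R)
&=H(Y_S\mid Y_I,R)+\mathrm I(Y_S;Y_{I\setminus S}\mid Y_{S\cap I},R)\\
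&\le H(Y\mid Y_I)+\mathrm I(Y_S;Y_{I\setminus S}\mid R)\\
&\le H(Y\mid Y_I)+2\,\E\lambda(S)=O(\Delta).
\end{align*}
The second line holds because $Y_{S\cap I}$ is a function of $(Y_S,R)$. The third holds because, given $R$, the vector $Y_S$ is a function of $(X^1_S,X^2_S)$ and $Y_{I\setminus S}$ is a function of $(X^1_{S^c},X^2_{S^c})$.

Now $R$ is independent of $J$, and all the sets $\Gamma_z$ have the same law. The same bound therefore holds with any $\Gamma_z$ in place of $S$. These sets partition $\Gamma$, so
\[
H(J\mid J_I)=H(J\mid J_I,R)\le\sum_zH(J_{\Gamma_z}\mid J_{\Gamma_z\cap I},R)=O(\Delta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
$H(X^1+X^2)-H(X)=O(\Delta)$.
\end{lemma}

\begin{proof}
Put $Z=X^1+X^2$. We have the two decompositions
\[
Z=X^1(X^2+\one)+(X^1+\one)X^2,\qquad Z+\one=X^1X^2+(X^1+\one)(X^2+\one).
\]
Let $P$ be the pair of products in the first decomposition, restricted to $I$. Let $P'$ be the corresponding pair for the second. Lemma~\ref{lem:product} gives $H(Z\mid P)+H(Z\mid P')=O(\Delta)$.

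Given $Z_I$, knowing $P$ is the same as knowing $X^1$ on $\{\gamma\in I:Z_\gamma=1\}$. Likewise, knowing $P'$ is the same as knowing $X^1$ on $\{\gamma\in I:Z_\gamma=0\}$. It follows that
\begin{gather*}
H(P\mid Z_I)+H(P'\mid Z_I)\le|I|,\\
H(P,P'\mid Z_I)=2H(X_I)-H(Z_I)\ge|I|-2K .
\end{gather*}
Thus $\mathrm I(P;P'\mid Z_I)\le2K$. By the chain rule for mutual information,
\begin{align*}
H(Z\mid Z_I)&\le H(Z\mid P,Z_I)+\mathrm I(Z,P';P\mid Z_I)\\
&\le H(Z\mid P)+\mathrm I(P';P\mid Z_I)+H(Z\mid P')=O(\Delta).
\end{align*}
Finally, $H(Z_I)\le|I|\le H(X)+K$.
\end{proof}

\subsection{From a Linear Code to a Partition}

For a subspace $V\subseteq\F^\Gamma$, put
\[
e_V=H(X\bmod V),\qquad d_V=\dim V-H(X\mid X\bmod V).
\]
Both are nonnegative, and $\delta(V)=e_V+d_V$. If $V\subseteq W$, then $0\le e_V-e_W\le\dim W-\dim V$, and so Eq.~(\ref{eq:delta}) gives
\begin{equation}\label{eq:lip}
|\delta(V)-\delta(W)|\le\dim W-\dim V .
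\end{equation}

\begin{lemma}\label{lem:ring}
There is a partition $\cB$ of $\Gamma$ for which $e+d=O(\Delta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sum} and (R3), there is a subspace $V$ with $\delta(V)=O(\Delta)$. We may assume that $\one\in V$. Otherwise, by symmetry, adjoining $\one$ lowers $e_V$ by exactly one and hence lowers $\delta(V)$.

\emph{Transfer of the cutting property.} Let $V_S$ be the projection of $V$ on the coordinates in $S$, and put $\lambda_V(S)=\dim V_S+\dim V_{S^c}-\dim V$. Given $X_S$ and $X\bmod V$, the vector $X$ has at most $2^{\dim V-\dim V_S}$ possible values. Hence
\[
\dim V-d_V=H(X\mid X\bmod V)\le H(X_S)+\dim V-\dim V_S ,
\]
that is, $\dim V_S\le H(X_S)+d_V$. Also $\dim V\ge H(X)-e_V$. It follows that $\lambda_V(S)\le\lambda(S)+2\delta(V)$ for every $S$. By Eq.~(\ref{eq:cut}),
\begin{equation}\label{eq:cutV}
\E\,\lambda_V(X)=O(\Delta).
\end{equation}

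\emph{Multiplication in $V$ has small analytic rank.} For $p\in\F^\Gamma$, consider the linear map $v\mapsto pv\bmod V$ on $V$. Its kernel is the direct sum of the vectors of $V$ supported in $p$ and those supported in the complement of $p$. The kernel thus has dimension $2\dim V-\dim V_p-\dim V_{p^c}$, and the rank of the map is $\lambda_V(p)$. The map depends linearly on $p$, so
\[
\lambda_V(p+p')\le\lambda_V(p)+\lambda_V(p').
\]

Let $X'$ be a copy of $X$ in the same coset of $V$, conditionally independent of $X$ given that coset. Then $P=X+X'$ lies in $V$ and satisfies
\[
H(P)\ge H(X\mid X')=\dim V-d_V,\qquad\E\lambda_V(P)\le2\,\E\lambda_V(X).
\]
Jensen's inequality gives $\log\sum_{p\in V}2^{-\lambda_V(p)}\ge H(P)-\E\lambda_V(P)$.

Define the trilinear form $\tau(p,v,\xi)=\xi(pv\bmod V)$ on $V\times V\times(\F^\Gamma/V)^*$. By the preceding bounds and Eq.~(\ref{eq:cutV}),
\[
\operatorname{ark}\tau=\dim V-\log\sum_{p\in V}2^{-\lambda_V(p)}\le d_V+2\,\E\lambda_V(X)=O(\Delta).
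\]

\emph{Passage to a subring.} By (R4), $\tau$ vanishes on a product $V_1\times V_2\times V_3$ of subspaces with codimensions $r_1,r_2,r_3$, where $r=r_1+r_2+r_3=O(\Delta)$. Let $W\supseteq V$ be the subspace for which $W/V$ is the annihilator of $V_3$. Then $\dim W=\dim V+r_3$ and $V_1V_2\subseteq W$.

Put $V_0=(V_1\cap V_2)+\{0,\one\}$. This is a subspace of $V$ with $\dim V_0\ge\dim V-r_1-r_2$, and
\[
\one\in V_0^2\subseteq V_1V_2+V\subseteq W .
\]
Let $\cA=\{x:xV_0^2\subseteq V_0^2\}$. Since $\one\in V_0^2$, we have $\cA\subseteq V_0^2\subseteq W$. By (R5),
\[
\dim\cA\ge2\dim V_0-\dim W\ge\dim W-2r .
\]
Applying Eq.~(\ref{eq:lip}) to $V\subseteq W$ and to $\cA\subseteq W$ yields $\delta(\cA)\le\delta(V)+3r=O(\Delta)$.

A subring of $\F^\Gamma$ that contains $\one$ is a Boolean algebra of subsets of $\Gamma$. It consists of the vectors that are constant on the blocks of its partition $\cB$ into atoms. For this partition, $e=e_\cA$ and $d=d_\cA$.
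\end{proof}

\subsection{Broken Blocks}

It remains to choose the vector $a$ of the frame so that $b=O(\Delta)$. We keep the partition of Lemma~\ref{lem:ring} and write $X^j=U^j+F^j$ as above. Let $\mathbf U$ and $\mathbf F$ denote the two $k$-tuples, and define the subspace
\[
\Lambda=\{f\in\F^k:\ u\mapsto\alpha(u+f)+\alpha(u)\text{ is constant}\}.
\]
Call a block $B$ \emph{split} if $f=(F^1_\gamma,\dots,F^k_\gamma)\notin\Lambda$ for some $\gamma\in B$. Let $s$ be the expected number of split blocks.

Condition on $\mathbf F$, and let $u\in\F^k$ be the value of $\mathbf U$ on a block. At the representative of the block, $Y$ equals $\alpha(u)$, which leaves $2^{k-1}$ possibilities for $u$. In a split block, $Y$ also reveals $\alpha(u+f)$ for some $f\notin\Lambda$. The pair $(\alpha(u),\alpha(u+f))$ takes all four values as $u$ varies, because its sum is not constant and negating $u$ negates both entries. So at most $2^{k-1}-1$ possibilities remain in a split block.

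With $\omega=-\log(1-2^{1-k})>0$, this shows that
\[
H(\mathbf U\mid Y,\mathbf F)\le(k-1)|\cB|-\omega s .
\]
Since $H(\mathbf U\mid\mathbf F)=k(|\cB|-d)$, we obtain
\[
H(Y)\ge\mathrm I(\mathbf U;Y\mid\mathbf F)\ge|\cB|-kd+\omega s .
\]
By Eq.~(\ref{eq:HX}) and Lemma~\ref{lem:ring}, $\omega s\le\Delta+e+(k-1)d=O(\Delta)$.

Because $\partial\alpha$ is not constant, $(1,0,\dots,0)\notin\Lambda$. Given $F^2,\dots,F^k$, at most one value of $F^1_B$ therefore leaves a block $B$ unsplit. On each block, choose $a_B$ to be a most likely value of $F_B$. Then
\[
\Pr[B\text{ is broken}]=\Pr[F_B\ne a_B]\le\Pr[B\text{ is split}] .
\]
Thus $b\le s=O(\Delta)$, and $D(X)\le e+d+b=O(\Delta)$. This completes the proof of Theorem~\ref{thm:main}(a).\qed

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Take $X$ uniform on $A$. Then $\Delta\le\log K$, so some frame has $e+d\le C\log K$. Some value of $F$ has probability at least $2^{-e}$. The functions with this value of $F$ form a cube $Q$, and $|A\cap Q|\ge2^{-e}|A|$. By Eq.~(\ref{eq:HX}), $\log|Q|=|\cB|\le\log|A|+d$.
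\end{proof}

\section{Entropy Production in Fully Connected Sign Networks}\label{sec:denseproduction}

We return to signs and prove Theorem~\ref{thm:main}(b) by comparing two dense layers with one majority layer. Let $X$ be symmetric. Put $Y=TX$, $Y'=T^2X$ and $\Delta=H(Y')-H(X)$. Let $\tilde Y$ be the coordinatewise majority of three independent copies of $X$. All constants in this section are absolute.

Let $u_\gamma$ be the squared norm of the projection of $Y_\gamma$ on the span of $Y_{<\gamma}$. Lemma~\ref{lem:regression}, applied to $Y$, gives
\begin{equation}\label{eq:two}
H(Y)\le\sum_\gamma[1-\beta(u_\gamma)],\qquad H(Y')\ge\sum_\gamma[1-\theta(u_\gamma)] .
\end{equation}
Since $H(Y)\ge H(X)$, it follows that $\sum_\gamma[\beta(u_\gamma)-\theta(u_\gamma)]\le\Delta$. With $I=\{\gamma:u_\gamma\le1/2\}$, Lemma~\ref{lem:scalar} yields
\begin{equation}\label{eq:denseI}
\sum_{\gamma\in I}u_\gamma+\sum_{\gamma\notin I}[1-\beta(u_\gamma)]=O(\Delta).
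\end{equation}
Using $\theta(u)\le u$ in Eq.~(\ref{eq:two}), we also get $|I|\le H(Y')+O(\Delta)$.

Let $q$ be the second-moment matrix of $X$, and let $q^{\circ j}$ be its entrywise powers. These are positive semidefinite by the Schur product theorem. The second-moment matrix of $Y$ is obtained by applying $(2/\pi)\arcsin$ to each entry of $q$, so
\[
q_Y\succeq\frac2\pi\Big(q+\frac16q^{\circ3}\Big).
\]
Since $\E X=0$, the formula for the majority gate gives
\[
q_{\tilde Y}=\frac34q+\frac14q^{\circ3}\preceq3q_Y .
\]

Define $\tilde u_\gamma$ for $\tilde Y$ as $u_\gamma$ was defined for $Y$. The residual $1-u_\gamma$ is the minimum of $v^{\top}q_Yv$ over the vectors $v$ with $v_\gamma=1$ that vanish after $\gamma$. The same holds for $\tilde u_\gamma$ and $q_{\tilde Y}$, and hence $1-\tilde u_\gamma\le3(1-u_\gamma)$. The function $t\mapsto1-\beta(1-t)$ is concave and increasing, and it vanishes at zero. Together with Lemma~\ref{lem:regression}, this gives
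\[
H(\tilde Y_\gamma\mid\tilde Y_{<\gamma})\le1-\beta(\tilde u_\gamma)\le3[1-\beta(u_\gamma)] .
\]
We use this bound outside $I$ and the bound of one bit on $I$. By Eq.~(\ref{eq:denseI}),
\[
H(\tilde Y)\le|I|+O(\Delta)\le H(Y')+O(\Delta)=H(X)+O(\Delta).
\]
Theorem~\ref{thm:main}(a) for the majority gate now gives $D(X)=O(\Delta)$.\qed

\section{Logistic Growth of the Entropy}\label{sec:logistic}

\begin{lemma}\label{lem:transitive}
Suppose that the law of $X$ is invariant under a transitive group of permutations of $\Gamma$, and that $|\E X_\gamma X_{\gamma'}|\le1/2$ whenever $\gamma\ne\gamma'$. Then
\[
D(X)\ge\frac14\,H(X)\Big(1-\frac{H(X)}M\Big).
\]
\end{lemma}

\begin{proof}
Fix a frame, and let $S$ be the union of the blocks with more than one element. Each of these blocks is broken with probability at least $1/4$, so there are at most $4b$ of them. Consequently $H(X_S)\le e+4b$.

By Eq.~(\ref{eq:HX}), $|S|\ge M-|\cB|\ge M-H(X)-d$. Using (R6) and $H(X)\le M$, we obtain
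\[
H(X)\Big(1-\frac{H(X)}M\Big)\le\frac{|S|+d}{M}\,H(X)\le e+4b+d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
The initial law is symmetric. It is also invariant under sign changes of the variables $s_i$, which act transitively on $\Gamma$. Every layer considered preserves both properties.

For distinct inputs $s$ and $s'$, the initial overlap is $q=(1+s\cdot s')/(n+1)$, so $1-|q|\ge2/(n+1)$. A layer maps $q$ to $\sum_{j\text{ odd}}w_jq^j$, where $w_j\ge0$ and $\sum_jw_j=1$. For a sparse layer, $w_j$ is the mean Fourier weight of the gate in degree $j$. For the dense layer, the $w_j$ are the coefficients of $\theta$. In both cases $w=1-w_1>0$, and the new overlap $q'$ satisfies
\[
|q'|\le|q|\,[1-w(1-q^2)] .
\]
Thus $|q|$ never increases, and $1-|q'|\ge(1+3w/4)(1-|q|)$ as long as $|q|\ge1/2$. For $L\ge C\log(n+1)$, all overlaps between distinct inputs are therefore at most $1/2$ in absolute value. Lemma~\ref{lem:transitive} and Theorem~\ref{thm:main} give the lower bounds.

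For the upper bound, the output of a sparse layer is determined by $k$ copies of its input and one of at most $2^{2^k}$ gates. A symmetric vector has entropy at least one, so $x_{L+1}\le(k+2^k)x_L$. Since also $x_{L+1}\le1$, we conclude that
\[
x_{L+1}-x_L\le\min\{(k+2^k)x_L,\,1-x_L\}\le2(k+2^k)\,x_L(1-x_L).\qedhere
\]
\end{proof}

Finally, suppose that $x'\ge x+cx(1-x)$ with $0<x\le x'<1$. Then
\[
\frac{x'}{1-x'}\ge\frac x{1-x}\cdot\frac{1+c-cx}{1-cx}\ge(1+c)\,\frac x{1-x}.
\]
Together with $x_L\ge2^{-n}$, this gives the depth estimates stated after Corollary~\ref{cor:logistic}.

\end{document}
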